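# No Cycles Needed: Setwise Kemeny Aggregation Is Hard on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kemeny rule is trivial when voters and candidates lie on a line, because the ranking of a median voter is optimal. We ask what becomes of this fact for the $k$-wise Kemeny rule of Gilbert, Portoleau and Spanjaard, which counts top-choice disagreements on all sets of at most $k$ candidates. We prove that, for every constant $k\ge3$, the aggregation problem is NP-complete on one-dimensional Euclidean profiles, even for a fixed (large) number of voters. The same holds if $k$ grows with the number $m$ of candidates, up to $m^{1-\varepsilon}$. For constant $k\ge3$ and an unbounded number of voters, winner determination on a line is $\Theta_2^p$-complete. We also classify Sen's three value restrictions for constant $k\ge3$. The problem is polynomial on never-top profiles, and NP-complete on never-middle profiles and on never-bottom profiles.

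## 1. Introduction

The Kemeny rule aggregates rankings by minimizing the number of pairwise disagreements with the voters. It is NP-hard to compute [3], but only in the presence of majority cycles: a transitive majority relation is itself optimal. The rule is therefore easy on single-peaked, single-crossing and group-separable profiles [5].

Gilbert, Portoleau and Spanjaard [9] proposed the *$k$-wise Kemeny rule*. It charges one disagreement for each voter and each set of at most $k$ candidates in which the voter and the output ranking have different top choices. They proved NP-hardness for every constant $k\ge3$ by padding hard instances of the Kemeny rule, so their hard instances contain majority cycles. Yet the example that motivates the rule, due to Baldiga and Green [2], is single-peaked. The rule is thus meant to make a difference on profiles *without* cycles. This raises the question studied here: **can the $k$-wise Kemeny rule be computed on the domains where the Kemeny rule is trivial?**

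One might hope to search only among single-peaked rankings. This fails already with five candidates.

**Example 1.** Place candidates $c_1,\dots,c_5$ at $-10,-2,0,2,10$ and four voters at $-5.5,-2,2,5.5$. Each voter ranks the candidates by increasing distance.

| voter | ranking |
|---|---|
| $-5.5$ | $c_2\succ c_1\succ c_3\succ c_4\succ c_5$ |
| $-2$ | $c_2\succ c_3\succ c_4\succ c_1\succ c_5$ |
| $2$ | $c_4\succ c_3\succ c_2\succ c_5\succ c_1$ |
| $5.5$ | $c_4\succ c_5\succ c_3\succ c_2\succ c_1$ |

In every set, the top choice of $c_2\succ c_4\succ c_3\succ c_1\succ c_5$ is shared by at least two voters. This ranking selects a plurality winner in every set, so every 3-wise consensus must do so in every pair and triple. The unique plurality winners of $\{c_1,c_3,c_4\}$ and $\{c_2,c_3,c_5\}$ are $c_4$ and $c_2$. Hence every 3-wise consensus ranks $c_3$ below both of its neighbours, and none is single-peaked on this axis.

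We show that much more is true: an election on a line can encode an arbitrary weighted tournament. Under the $k$-wise rule, a voter who prefers $a$ to $b$ has more influence on this pair when she ranks many candidates below $a$. We use these differences in influence to cancel the monotone structure that the line imposes on majority margins.

Section 2 gives definitions and discusses earlier work. Section 3 shows that the rule always returns the majority ranking exactly on never-top domains, and that it is NP-hard on never-middle profiles for constant $k\ge3$. Section 4 proves the simulation theorem on the line and deduces the complexity of winner determination. Section 5 proves our main result, that hardness on the line persists for a fixed, sufficiently large number of voters.

## 2. Preliminaries

### 2.1. Notations and Definitions

A profile $\mathcal P$ consists of $n$ rankings, identified with the voters, of a set $C$ of $m$ candidates. As in [9], $\mathrm{top}_r(S)$ is the best candidate of $S$ in $r$, and $\mathrm{Below}_c(r)$ is the set of candidates ranked after $c$. We write $N^p_j=\sum_{i=0}^{j}\binom pi$, which is $0$ for $j<0$.

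The distance $\delta^k_{\rm KT}(r,r')$ is the number of nonempty sets $S$ with $|S|\le k$ and $\mathrm{top}_r(S)\ne\mathrm{top}_{r'}(S)$. A *consensus ranking* minimizes $\delta^k_{\rm KT}(r,\mathcal P)=\sum_{v\in\mathcal P}\delta^k_{\rm KT}(r,v)$.

> **$k$-KAP-DEC**
> *Instance:* A profile $\mathcal P$ and an integer $\tau$.
> *Question:* Is $\min_r\delta^k_{\rm KT}(r,\mathcal P)\le\tau$?

> **$k$-KAP-WINNER**
> *Instance:* A profile $\mathcal P$ and a candidate $c$.
> *Question:* Is $c$ first in some consensus ranking?

It is convenient to count agreements. Let $\mathrm{agr}(r)$ be the number of pairs $(v,S)$ with $v\in\mathcal P$, $1\le|S|\le k$ and $\mathrm{top}_v(S)=\mathrm{top}_r(S)$. Then $\delta^k_{\rm KT}(r,\mathcal P)=n(N^m_k-1)-\mathrm{agr}(r)$. Grouping the sets by their common top choice gives (compare [1, Eq. (2)])
$$\mathrm{agr}(r)=\sum_{v\in\mathcal P}\sum_{c\in C}N_{k-1}^{|\mathrm{Below}_c(r)\cap \mathrm{Below}_c(v)|}.\tag{1}$$
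In particular, $k$-KAP-DEC is in NP.

If $d$ is directly above $c$ in $r$, swapping them changes the top choice exactly on the sets $\{c,d\}\cup S$ with $S\subseteq\mathrm{Below}_c(r)$. This gives a short proof of the following fact.

**Lemma 1** ([9, Lemma 1]). *If all voters rank a set $Z$ last and in the same order, then so does every consensus ranking.*

*Proof.* Otherwise some $d\in Z$ is directly above a candidate $c$ whom all voters prefer to $d$. Swapping them loses no agreement and gains $n$ agreements on $\{c,d\}$. ∎

A *domain* is a set of rankings. A domain or a profile is **never-top** if every triple of candidates has a member that is never ranked first within the triple. **Never-middle** and **never-bottom** are defined likewise. Under each of these value restrictions, the majority relation of an odd number of voters is a ranking [16], called the *majority ranking*.

A profile is **1-Euclidean** if voters and candidates can be placed on the real line so that every voter ranks the candidates by strictly increasing distance. Such profiles are single-peaked, single-crossing and never-bottom [5].

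### 2.2. Related Work

The $k$-wise rule is a special case of the assent-maximizing rules of Baldiga and Green [2]. It is close to the unavailable candidate model of Lu and Boutilier [12]. Aveni, Crippa and Principi [1] study axioms and approximation for a wider family of distances, and Phung and Hamel [15] give space reduction rules for $k=3$.

The closest result to ours is Theorem 1 of [9]: for constant $k\ge3$, $k$-KAP-DEC is NP-complete on unrestricted profiles with four voters. That reduction preserves the number of voters. The recent hardness of the Kemeny rule for three voters, due to Peters and to Madarasi [14], therefore carries over. We borrow from [9] the idea of adding many candidates so that pairwise terms dominate. Their padding reproduces the Kemeny objective, however, which is easy on all the domains considered here.

McGarvey [13] showed that every tournament is a majority relation. Escoffier, Spanjaard and Tydrichová [7] realized weighted tournaments by Euclidean profiles in the plane and deduced that the Kemeny rule is NP-hard there. Our Theorem 3 is a result of this kind in dimension one, where majority cycles cannot occur.

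Faliszewski et al. [8] prove hardness on single-peaked and group-separable profiles for a clustering problem called $k$-Kemeny. That problem outputs $k$ rankings and uses the pairwise distance. It is polynomial on single-crossing profiles, hence on a line. We know of no earlier complexity result for the $k$-wise rule on any of these domains.

## 3. Aggregation under Value Restrictions

### 3.1. Never-Top Profiles

We first determine when larger contests add nothing to pairwise ones.

**Theorem 1.**

1. *Let $\mathcal P$ be never-top. Let $r^*$ be its majority ranking, with the first voter counted twice if $n$ is even. For every $k\ge2$, $r^*$ is a consensus ranking of $\mathcal P$, and it is the only one if $n$ is odd.*
2. *Let $\mathcal D$ be a domain that is not never-top, and let $k\ge3$. There is a profile with an odd number of rankings from $\mathcal D$ whose majority relation is not a consensus ranking.*

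*Proof.* (1) In any set $S$, at most two candidates are the top choice of some voter, since three such candidates would violate the restriction. In the odd profile defining $r^*$, one of them is chosen by a strict majority, and so it equals $\mathrm{top}_{r^*}(S)$. At least $n/2$ original voters choose it. Thus $r^*$ maximizes agreement on each set separately. If $n$ is odd, every other ranking does strictly worse on some pair.

(2) Take $v_1,v_2,v_3\in\mathcal D$ with three different top choices in a triple $S$. Let $r$ be their majority relation. If $r$ is not a ranking, we are done. Otherwise, we may assume that $r$ disagrees on $S$ with both $v_1$ and $v_2$. The triangle inequality for disagreements holds on each set and is strict on $S$, so
$$\delta^k_{\rm KT}(r,v_1)+\delta^k_{\rm KT}(r,v_2)\ge\delta^k_{\rm KT}(v_1,v_2)+1.$$
Take $j$ copies of $v_1$, $j$ copies of $v_2$ and one copy of $v_3$. The majority relation is still $r$. For $j>\delta^k_{\rm KT}(v_1,v_3)$, the ranking $v_1$ is strictly better than $r$. ∎

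### 3.2. Never-Middle Profiles

The next reduction uses caterpillar group-separable votes (see [8]). It stores a graph in the correlations between the voters' binary choices. We write $[\cdot]$ for the indicator of a condition.

**Theorem 2.** *For every constant $k\ge3$, $k$-KAP-DEC is NP-complete on never-middle profiles.*

*Proof.* We reduce from Independent Set [11]. Let $H$ be a graph on $\{1,\dots,q\}$, with independence number $\alpha(H)$. We may assume that $q$ exceeds any given constant. Implied constants below depend only on $k$.

*Candidates.* Take $X=\{1,\dots,q+1\}$ and a set $Z$ of $T=q^{k+5}$ further candidates. For $\sigma\in\{-1,1\}^q$, define $r_\sigma$ as follows. It ranks $Z$ last, in a fixed order. It ranks each $a\le q$ above all of $a+1,\dots,q+1$ if $\sigma_a=1$, and below all of them otherwise.

These rankings form a never-middle domain. In a triple within $X$, the smallest element is never in the middle. A triple meeting $Z$ always has the same last element.

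*Voters.* Put $\omega_j=N^T_{k-j}$. Then $\omega_2/\omega_3=\Theta(T)$, and $\omega_j/\omega_3=O(1/T)$ for $j\ge4$. Let $\eta=1/(10q^2)$ and $\ell_a=q+1-a$. Let $d_a\le\ell_a-1$ be the number of neighbours of $a$ that are larger than $a$. For $a\le q$, and for $a<b\le q$, define
$$\epsilon_a=\frac{\omega_3}{4\omega_2}\left(\frac{\ell_a-1}{2}+\frac{\eta(1-d_a)}{\ell_a}\right),\qquad \theta_{ab}=\frac{\eta}{\ell_b}\,[ab\in E(H)].$$
These numbers are nonnegative, $\epsilon_a=O(q/T)$, and their total is less than $1$.

We build a distribution with $\mathbb E\sigma_a=-\epsilon_a$ and $\mathbb E\sigma_a\sigma_b=-\theta_{ab}$. Start from pairwise independent uniform signs, given by a random row in $q$ nonconstant columns of a Sylvester–Hadamard matrix of order at most $2q$. Then independently apply at most one modification:

- with probability $\epsilon_a$, replace $\sigma_a$ by $-1$;
- with probability $\theta_{ab}$, replace $\sigma_b$ by $-\sigma_a$.

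Each modification changes only the corresponding one of these moments. The support has size $O(q^3)$. Rounding the probabilities to multiples of $1/n$ gives a profile with $n=T^2$ voters, and changes the probability of any event by $O(q^3/T^2)$.

*Agreement.* Before rounding, in a pair $a<b$ of $X$, a fraction $(1-\epsilon_a)/2$ of the voters chooses $a$. In a triple $a<b<c$ of $X$, the fractions choosing $a$, $b$ and $c$ are
$$\frac{1-\epsilon_a}{2},\qquad\frac{1+\epsilon_a-\epsilon_b+\theta_{ab}}4,\qquad\frac{1+\epsilon_a+\epsilon_b-\theta_{ab}}4.$$

By Lemma 1, it suffices to consider rankings $r$ that end with $Z$ in its fixed order. Sets with at most one element of $X$ then contribute a constant. The contest on a $j$-subset of $X$ is counted $\omega_j$ times. Let $x_a\in\{0,\dots,\ell_a\}$ be the number of $b\in X$ with $b>a$ and $a\succ_r b$. There are $\binom{x_a}2$ triples of $X$ in which $a$ is both the smallest element and the top choice of $r$. Summing over pairs and triples gives
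$$\frac{4\,\mathrm{agr}(r)}{n\omega_3}=A+\Phi(r)+O(q^{-3}),$$
where $A$ is independent of $r$ and computable in polynomial time, and
$$\begin{aligned}\Phi(r)={}&-\sum_{a\le q}\frac{x_a(\ell_a-x_a)}2+\eta\sum_{a\le q}(1-d_a)\Big(1-\frac{x_a}{\ell_a}\Big)\\&+\sum_{a<b<c}\theta_{ab}\big([\mathrm{top}_r\{a,b,c\}=b]-[\mathrm{top}_r\{a,b,c\}=c]\big).\end{aligned}$$
The error has three sources. The $\epsilon$-terms in triples give $O(q^4/T)$, larger subsets of $X$ give $O(q^k/T)$, and rounding gives $O(q^5/T)$.

Each of the last two terms of $\Phi$ is at most $\eta q^2=1/10$ in absolute value. Hence $\Phi(r)<0$ if $0<x_a<\ell_a$ for some $a$. Otherwise $r=r_\sigma$ for some $\sigma$. Writing $y_a=[\sigma_a=-1]$, we then get
$$\frac{\Phi(r_\sigma)}{\eta}=\sum_a(1-d_a)y_a+\sum_{ab\in E(H),\,a<b}y_a(1-2y_b)=\sum_ay_a-2\sum_{ab\in E(H)}y_ay_b.$$
The maximum of this expression is $\alpha(H)$. For large $q$ the error is less than $\eta/2$. So for an integer $\beta$, we have $\alpha(H)\ge\beta$ if and only if $\max_r 4\,\mathrm{agr}(r)/(n\omega_3)\ge A+\eta(\beta-\frac12)$. ∎

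Never-bottom profiles include all 1-Euclidean profiles, to which we now turn.

## 4. Simulating Weighted Tournaments on a Line

A *weighted tournament* on $X=\{1,\dots,q\}$ is an integer function $w$ with $w(a,b)=-w(b,a)$. A ranking $\rho$ of $X$ is *optimal* for $w$ if it maximizes $\mathrm{val}(\rho)=\sum_{a\succ_\rho b}w(a,b)$. The number of voters in our simulation depends on the following measure of structure.

**Definition 1.** Let $J\ge2$ and $W\ge1$ be integers. A weighted tournament is **$(J,W)$-layered** if it is given with:

- a partition of $X$ into consecutive, possibly empty intervals $X_1,\dots,X_J$, called *layers*;
- labels $\xi:X\to\mathbb Z$ that are nondecreasing on each layer;

such that, for some nondecreasing functions $\varphi_{ij}:\mathbb Z\to\{-W,\dots,W\}$,
$$w(a,b)=\varphi_{ij}(\xi(a)+\xi(b))\qquad\text{for all }a<b\text{ with }a\in X_i,\ b\in X_j.$$

Taking singleton layers shows that every weighted tournament with $q\ge 2$ and $|w|\le W$ is $(q,W)$-layered.

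We need two lemmas. The first places large blocks $L$ and $R$ on the two sides of $X$. It shows that $w$ emerges exactly if a voter's support for a candidate is discounted by a factor $2/3$ whenever she prefers a block to that candidate.

**Lemma 2.** *Let $w$ be $(J,W)$-layered, let $n\ge240WJ^2$, and let $L,R,Z$ be disjoint nonempty sets of new candidates. In time polynomial in $n$ and the input size, one can construct a 1-Euclidean profile with $n$ voters on $X\cup L\cup R\cup Z$ with the following properties.*

*(a) All voters rank $Z$ last, and they agree on the order within each of $L$, $R$ and $Z$.*

*(b) At least $11n/20$ voters rank all of $X$ above all other candidates.*

*(c) For each voter $v$ and each $a\in X$, the set of candidates outside $X$ that $v$ prefers to $a$ is $\emptyset$, $L$ or $R$.*

*(d) Put $\lambda_v(a)=1$ if this set is empty and $\lambda_v(a)=2/3$ otherwise. Let $\Lambda(a,b)=\sum_{v:\,a\succ_vb}\lambda_v(a)$. Then $\Lambda(a,b)-\Lambda(b,a)=2w(a,b)$ for all $a,b\in X$.*

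*Proof.* *Candidates.* Let $s=4J^2$, so that $n\ge60Ws$. Choose integers $0\le s_1<\dots<s_J\le s$ whose sums $s_i+s_j$, for $i\le j$, are all distinct. The construction of Erdős and Turán [6] provides them: take a prime $p$ with $J<p\le2J$ and set $s_{i+1}=2pi+(i^2\bmod p)$.

Place $a\in X_i$ at
$$x_a=s_i+\eta\Big(\xi(a)+\frac a{2q}\Big),$$
where $\eta>0$ is small enough that $|x_a-s_i|<1/8$ always holds. Then $x_a$ increases with $a$. Place the candidates of $L$ at distinct points within $1/8$ of $-(2s+1)$, and those of $R$ at distinct points within $1/8$ of $2s+1$. Place $Z$ at distinct points to the right of $7s$.

*Voters.* A voter at $y$ prefers the left one of two candidates $c,c'$ exactly when $2y<x_c+x_{c'}$. We prescribe the number $F(x_c+x_{c'})$ of such voters for three groups of pairs. Let $\pi=n\bmod2$. For $a\in X_i$ and $b\in X_j$, set
$$\begin{aligned}
F(x_d+x_a)&=12Ws_i+3\pi&&(d\in L),\\
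F(x_a+x_b)&=\tfrac{n+\pi}2+2W(s_i+s_j-s)+w(a,b)&&(a<b),\\
F(x_b+x_d)&=n-12W(s-s_j)&&(d\in R).
\end{aligned}$$

We check that $F$ is well defined and nondecreasing. The three kinds of sums lie within $1/4$ of the integers $s_i-2s-1$, $s_i+s_j$ and $s_j+2s+1$. So the groups occur from left to right. Their values lie respectively in
$$[0,\,n/4],\qquad[n/2-n/15,\ n/2+n/15],\qquad[4n/5,\,n].$$
The claim is clear within the first and third groups. In the second group there are two cases.

- Sums near the same integer come from the same pair of layers. A weakly larger sum then has a weakly larger value of $\xi(a)+\xi(b)$, hence of $w(a,b)$.
- Passing to a larger integer increases $2W(s_i+s_j)$ by at least $2W$, and decreases $w$ by at most $2W$.

We can therefore place each voter $v\in\{1,\dots,n\}$ at a point $y_v\in[-2s,2s]$ such that, for every prescribed sum $t$,
$$2y_v<t\iff v\le F(t).$$
The permitted positions contain an open interval, so we can also avoid all midpoints of pairs of candidates.

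*Properties.* All voters lie between $L$ and $R$, and $Z$ is farthest from each of them. This gives (a). Only voters $v\le n/4$ can prefer a member of $L$ to a member of $X$, and only voters $v>4n/5$ can prefer a member of $R$ to a member of $X$. Since the prescribed values do not depend on $d$, this gives (b) and (c).

For (d), let $a<b$ with $a\in X_i$, $b\in X_j$, and put $f=F(x_a+x_b)$. The $f$ voters who prefer $a$ to $b$ include all those who prefer $L$ to $a$, and none who prefers $R$ to $a$. The symmetric statement holds for $b$. Hence
$$\Lambda(a,b)=f-4Ws_i-\pi,\qquad\Lambda(b,a)=n-f-4W(s-s_j).$$
The difference is $2f-n-\pi-4W(s_i+s_j-s)=2w(a,b)$. ∎

The second lemma chooses the size of the blocks so that the discount is nearly $2/3$, whatever the value of $k\ge3$. For $k=2$ the function $g$ below is constant, and no discount is possible.

**Lemma 3.** *Let $k\ge3$ and $T\ge40kq$. Put $g(x)=N^x_{k-2}$ and $\kappa=4k/T$. Then*
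$$g(x)\ge(1-u\kappa)\,g(x+u)\qquad\text{for all integers }x\ge T/4,\ u\ge0.\tag2$$
*Let $M$ be the least positive integer with $g(T-M)\le\frac23g(T)$. Then $T-2M\ge T/4$, and for $0\le u<q$,*
$$\left|\frac{g(T+u)}{g(T)}-1\right|\le2q\kappa,\qquad\left|\frac{g(T-M+u)}{g(T)}-\frac23\right|\le2q\kappa.\tag3$$

*Proof.* Among the subsets of size at most $k-2$ of an $(x+1)$-set, the fraction containing a given element is at most $k/(x+1)$. So $g(x)\ge(1-\kappa)g(x+1)$ for $x\ge T/4$, and (2) follows.

The differences $g(x+1)-g(x)=N^x_{k-3}$ are nondecreasing and at least $1=g(0)$. Thus $g(x)/(x+1)$ is nondecreasing. It follows that $M\le\lceil(T+1)/3\rceil\le T/3+1$, and so $T-2M\ge T/4$.

By (2) and the minimality of $M$,
$$\tfrac23(1-\kappa)\le g(T-M)/g(T)\le\tfrac23.$$
Since $q\kappa\le1/10$, inequality (2) also gives $1\le g(x+u)/g(x)\le1+2q\kappa$ for $x\ge T/4$ and $0\le u<q$. These bounds imply (3). ∎

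We can now prove the simulation theorem.

**Theorem 3.** *Let $w$ be a $(J,W)$-layered tournament on $q\ge2$ vertices. Let $k\ge3$, $n\ge240WJ^2$ and $m\ge9knq^3$. In time polynomial in $m$ and the input size, one can construct a 1-Euclidean profile $\mathcal P$ with $n$ voters and $m$ candidates, together with its embedding, such that:*

1. *every consensus ranking of $\mathcal P$ begins with a ranking of $X$ that is optimal for $w$;*
2. *given an integer $\beta$, one can compute in polynomial time an integer $\tau$ such that $\max_\rho\mathrm{val}(\rho)\ge\beta$ if and only if $\min_r\delta^k_{\rm KT}(r,\mathcal P)\le\tau$.*

*Proof.* Let $T=m-q\ge8knq^3$, and take $g$, $\kappa$ and $M$ from Lemma 3. Apply Lemma 2 with $|L|=|R|=M$ and $|Z|=T-2M\ge T/4$. Put $D=L\cup R\cup Z$.

*Step 1: every consensus ranking $r$ begins with $X$.* By Lemma 1, $Z$ is last in $r$. If $X$ is not first, then some $d\in L\cup R$ is directly above some $a\in X$. Let $B=\mathrm{Below}_a(r)$, which contains $Z$.

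Swapping $d$ and $a$ affects $g(|B|)$ sets of size at most $k$. Of these, $g(|B\setminus X|)$ contain no element of $X$ other than $a$. By (2), this number is at least $\frac9{10}g(|B|)$. A voter as in property (b) chooses $a$ in all of the latter sets, and chooses $d$ in no affected set. Any other voter loses at most $g(|B|)$ agreements. The swap therefore gains at least
$$\Big(\frac{11}{20}\cdot\frac9{10}-\frac9{20}\Big)\,n\,g(|B|)>0$$
agreements, a contradiction.

*Step 2: the order of $X$.* Let $r$ consist of a ranking $\rho$ of $X$ followed by a ranking $r'$ of $D$. In (1), the terms with $c\in D$ add up to $\mathrm{agr}_D(r')$, the agreement of $r'$ with the profile restricted to $D$.

Now fix $a\in X$ and a voter $v$. Let $t$ be the number of members of $D$ that $v$ ranks below $a$. By (c), $t=T$ if $\lambda_v(a)=1$, and $t=T-M$ otherwise. Let $y$ be the number of members of $X$ that are below $a$ in both $\rho$ and $v$. By Pascal's formula, the term of $(v,a)$ in (1) is
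$$N^{t+y}_{k-1}=N^t_{k-1}+\sum_{u=0}^{y-1}g(t+u).$$
The first summand does not depend on $r$. By (3), each $g(t+u)/g(T)$ is within $2q\kappa$ of $\lambda_v(a)$. Over all $(v,a)$ there are at most $n\binom q2$ such terms, so the total error is less than $nq^3\kappa\le1/2$. By (d), the main terms add up to
$$\sum_{a\succ_\rho b}\Lambda(a,b)=\frac12\sum_{a\ne b}\Lambda(a,b)+\mathrm{val}(\rho).$$
Thus there is a number $A$, independent of $r$ and computable in polynomial time, such that
$$\mathrm{agr}(r)=\mathrm{agr}_D(r')+A+g(T)\big(\mathrm{val}(\rho)+\mathrm{err}(\rho)\big),\qquad|\mathrm{err}(\rho)|<\tfrac12.\tag4$$
Since $\mathrm{val}$ takes integer values, the first claim follows.

*Step 3: the threshold.* Every triple in $D$ contains two members of the same block, or one member of each block. By (a), one of its members is then unanimously ranked below another. So the profile restricted to $D$ is never-top, and Theorem 1 computes $A_D=\max_{r'}\mathrm{agr}_D(r')$. By (4) and Step 1,
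$$\max_\rho\mathrm{val}(\rho)\ge\beta\iff\max_r\mathrm{agr}(r)\ge A_D+A+g(T)(\beta-\tfrac12).$$
Converting agreements to disagreements and rounding gives $\tau$. ∎

Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with logarithmically many queries to an NP oracle.

**Corollary 1.** *For every constant $k\ge3$, $k$-KAP-WINNER is $\Theta_2^p$-complete on 1-Euclidean profiles, with the number of voters unrestricted.*

*Proof.* Scores are polynomially bounded. Binary search finds the optimum, and one more query asks whether it is attained with $c$ first. This proves membership.

Deciding whether $c$ is first in some Kemeny ranking is $\Theta_2^p$-hard [10]. The Kemeny rankings of a profile on $q$ candidates are the optimal rankings of its tournament $w$ of majority margins. Obtain $w'$ from $2q\cdot w$ by adding $1$ to the weight of $(c,a)$, and subtracting $1$ from that of $(a,c)$, for all $a\ne c$. The optimal rankings of $w'$ are those optimal rankings of $w$ in which $c$ is as high as possible.

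If $c$ is a Kemeny winner, all optimal rankings of $w'$ therefore begin with $c$. Otherwise none does. Apply Theorem 3 to $w'$ with singleton layers. ∎

## 5. A Fixed Number of Voters

In Theorem 3, the number of voters needed depends only on $J$ and $W$. It remains to find hard tournaments for which both are bounded.

View a digraph without 2-cycles as a weighted tournament with $w(a,b)=1$ for each arc $a\to b$, and $w=0$ on nonadjacent pairs. Then $\mathrm{val}(\rho)$ is the number of arcs minus twice the number of arcs that go backward in $\rho$.

With few layers, arcs come in dense, regular patterns and cannot be inserted one at a time. We first encode Vertex Cover on a grid, which has only four directions. We then test each local constraint with two vertices whose effects cancel everywhere except at one grid point.

Let $K\ge3$ be odd. A *point* is a positive integer, and a *link* is a pair of points that differ by $1$ or by $K$. Each link has one even and one odd endpoint. Its *type* is the even endpoint minus the odd one, an element of $\{\pm1,\pm K\}$. Distinct links at the same point have distinct types.

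Given a finite set of links, an *orientation* makes each of them point to one of its endpoints. A *clause* is a triple $(u,t,t')$ consisting of a point and two distinct types. It is *satisfied* if a link of type $t$ or $t'$ points to $u$.

**Lemma 4.** *Given $K$, a set of links, a set of clauses and an integer $\beta$, with all numbers in unary, it is NP-hard to decide whether some orientation violates at most $\beta$ clauses.*

*Proof.* We reduce from Vertex Cover [11]. Let $H$ be a graph on $\{1,\dots,h\}$. Put $K=2h+1$ and identify the grid point $(x,y)$ with $x+Ky$. The links are those of the paths
$$P_i:\ (0,i),(1,i),\dots,(i,i),(i,i+1),\dots,(i,h)\qquad(1\le i\le h).$$
These paths share no link. For $i<j$, the paths $P_i$ and $P_j$ both enter the point $(i,j)$. Call a link *forward* if it points to its later endpoint along its path. We impose three kinds of clauses.

1. The first link of $P_i$ points to $(0,i)$. It is the only link at this point, so the second type in the clause is arbitrary.
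2. Of two consecutive links of $P_i$, at least one points to their common endpoint.
3. For each edge $ij$ of $H$ with $i<j$, at least one of the two links by which $P_i$ and $P_j$ enter $(i,j)$ is forward.

Given a vertex cover $U$, make exactly the links of the paths $P_i$ with $i\in U$ forward. This violates $|U|$ clauses, all of the first kind.

Conversely, take any orientation, and let $U$ be the set of $i$ such that $P_i$ has a forward link. The first forward link of such a path yields a violated clause of the first or second kind. Each edge of $H$ not covered by $U$ yields a violated clause of the third kind. Adding to $U$ one endpoint of each uncovered edge gives a vertex cover whose size is at most the number of violated clauses. ∎

**Lemma 5.** *Given a $(33,1)$-layered digraph and an integer, it is NP-hard to decide whether some ranking has at most that many backward arcs.*

*Proof.* Take an instance of Lemma 4 whose points are at most $V$. Let $\Gamma=2V+K+1$, and define the injective map
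$$p(u)=\begin{cases}2u&\text{if $u$ is even,}\\2\Gamma-2u&\text{if $u$ is odd.}\end{cases}$$
Even points have $p(u)<\Gamma-K$, and odd points have $p(u)>\Gamma+K$. For a link of type $t$ with even endpoint $u$ and odd endpoint $u'$,
$$p(u)+p(u')=2(\Gamma+t).\tag5$$

*Light vertices.* Create one vertex for each link. For each clause $(u,t,t')$, create two *testers* $\langle u,t,t'\rangle$ and $\langle u,t',t\rangle$. The tester $\langle u,t,t'\rangle$ receives an arc from every link of type $t$ and sends an arc to every link of type $t'$. Testers play the role of the subdivided arcs of Dwork et al. [4]. Call links and testers *light*, and let $\nu$ be their number. There are no other arcs between light vertices.

*Frame.* Create blocks $B_1,\dots,B_{2\Gamma}$, each with $\mu=\nu(2\Gamma+\nu)+1$ vertices. Their union, the *frame*, is a transitive tournament in which the blocks appear in this order. Each light vertex is joined to each block by $\mu$ arcs in the same direction:

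- A tester at the point $u$ receives arcs from $B_l$ if $l\le p(u)$, and sends arcs to $B_l$ otherwise.
- A link of type $t$, with even endpoint $u$ and odd endpoint $u'$, receives arcs from $B_l$ if $l\le p(u)$ or $\Gamma+t<l\le p(u')$. It sends arcs to $B_l$ otherwise.

*Step 1: the shape of an optimal ranking.* Some optimal ranking keeps every block consecutive and in its internal order. Indeed, the vertices of a block have the same arcs to and from the outside. Choose the one with the fewest backward arcs among these, and gather the block at its position, in the internal order. This does not increase the number of backward arcs, and does not split a block gathered earlier.

In such an optimal ranking the blocks appear in order. Inverting two blocks would cost $\mu^2$ backward arcs, whereas a ranking with the frame in order has at most $2\Gamma\nu\mu+\nu^2<\mu^2$.

Say that a light vertex lies in *gap* $l$ if exactly $l$ blocks precede it. Moving it from gap $l-1$ to gap $l$ lowers its number of backward arcs with the frame by $\mu$ if it receives arcs from $B_l$, and raises this number by $\mu$ otherwise.

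For a tester at $u$, this number is smallest exactly in gap $p(u)$. For a link, it decreases until gap $p(u)$, increases until $\Gamma+t$, decreases until $p(u')$, and then increases. By (5), the two minima are equal.

A light vertex has fewer than $\mu$ light neighbours, so it must lie in one of its best gaps. The ranking thus defines an orientation: a link points to $u$ if it lies in gap $p(u)$. Every orientation corresponds to such a placement, and the number of backward arcs meeting the frame is the same for all of them.

*Step 2: counting the remaining arcs.* Fix an orientation and a clause $(u,t,t')$. Let $e$ be the total number of links of types $t$ and $t'$. Let $j\in\{0,1,2\}$ be the number of these that lie in gap $p(u)$. The clause is violated exactly when $j=0$.

Each of the $e$ links sends an arc to one of the two testers of the clause and receives an arc from the other. If the link is outside gap $p(u)$, exactly one of these two arcs is backward. If $j=2$, the two links in the gap form a directed 4-cycle with the testers, which forces another backward arc. So the number of backward arcs between links and these two testers is at least
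$$e-j+[j=2]=e-1+[j=0].$$

These bounds can be attained for all clauses at once. Order the links in each gap arbitrarily. A tester has at most one in-neighbour and one out-neighbour in its gap. It can be inserted with no backward arc inside the gap, unless both are present and in the wrong order, which costs one arc. For $j=2$ this happens to exactly one of the two testers. Testers are mutually nonadjacent, so the insertions do not interfere.

The minimum number of backward arcs is therefore a number computable in polynomial time plus the minimum number of violated clauses.

*Step 3: the layers.* We use the following $1+3+4+12+12+1=33$ layers, in this order.

| vertices | number of layers | label $\xi$ |
|---|---|---|
| $B_l$ with $l>\Gamma+K$ | 1 | $-l$ |
| $B_l$ with $l$ in $(\Gamma-K,\Gamma-1]$, $(\Gamma-1,\Gamma+1]$ or $(\Gamma+1,\Gamma+K]$ | 3 | $0$ |
| links, grouped by type | 4 | $-p(u)$, for the even endpoint $u$ |
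| testers $\langle u,t,t'\rangle$ with $u$ even, grouped by $(t,t')$ | 12 | $-p(u)$ |
| testers $\langle u,t,t'\rangle$ with $u$ odd, grouped by $(t,t')$ | 12 | $p(u)$ |
| $B_l$ with $l\le\Gamma-K$ | 1 | $l$ |

List the first layer in reverse frame order, the other frame layers in frame order, and each light layer by nondecreasing label. For $a<b$, the value $w(a,b)$ depends only on the layers of $a$ and $b$, except in three cases. In each of them $w(a,b)=\pm1$.

- If $a$ is a link or a tester at an even point, and $b\in B_l$ is in the last layer, then $w(a,b)=1$ exactly when $l>p(u)$. This means $\xi(a)+\xi(b)>0$.
- If $a\in B_l$ is in the first layer and $b$ is a link of type $t$, then $w(a,b)=1$ exactly when $l\le p(u')$. By (5), this means $\xi(a)+\xi(b)\ge-2(\Gamma+t)$.
- If $a\in B_l$ is in the first layer and $b$ is a tester at an odd point, then $w(a,b)=1$ exactly when $l\le p(u)$. This means $\xi(a)+\xi(b)\ge0$.

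All three are nondecreasing in $\xi(a)+\xi(b)$, so the digraph is $(33,1)$-layered. ∎

Lemma 5 and Theorem 3 together give the main result.

**Theorem 4.** *Fix any $n\ge261\,360$. For every constant $k\ge3$, $k$-KAP-DEC is NP-complete on 1-Euclidean profiles with exactly $n$ voters, even if the embedding is given. The same holds for every polynomial-time computable function $k=k(m)$ that satisfies $3\le k(m)\le m^{1-\varepsilon}$ for some fixed $\varepsilon>0$ and all large $m$.*

*Proof.* Membership in NP follows from (1). Note that $261\,360=240\cdot33^2$. Given an instance of Lemma 5 on $q$ vertices, which we may assume to be large, put $m=(9nq^3)^{\lceil1/\varepsilon\rceil}$. For constant $k$, take $\varepsilon=1/2$. Then $m$ is polynomial in $q$, and $m=m^{1-\varepsilon}m^{\varepsilon}\ge9k(m)nq^3$. The second claim of Theorem 3 completes the reduction. ∎

In particular, the problem is NP-complete on single-peaked, single-crossing and never-bottom profiles. Theorem 4 includes odd values of $n$, for which the unique Kemeny ranking is that of the median voter.

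## 6. Conclusion

For the Kemeny rule, excluding majority cycles removes all computational difficulty. This stops being true as soon as contests among three candidates are counted. For constant $k\ge3$, never-top is the only one of Sen's three value restrictions that makes the $k$-wise rule polynomial, unless P = NP. The rule remains hard for a fixed number of voters on a line.

Two questions remain. First, we have not optimized the constant in Theorem 4, and the least number of voters for which the problem is hard on a line is unknown. Three voters are easy. If the two outer voters have the same top choice in a set, then so does the middle one, and hence her ranking selects a plurality winner in every set. Second, our simulation needs $m/k$ to be polynomially large. It does not decide the complexity on a line for $k=m$.
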